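# Networked Supervisory Control of Timed Discrete-Event Systems with Unbounded Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that acts through a network must cope with late commands and with late, reordered observations. Rashidinejad, Reniers and Fabian proposed a synthesis method for finite timed plants with a FIFO control channel and a non-FIFO observation channel, both of constant delay. It needs finite channel capacities and two assumptions on the plant. This paper drops both assumptions, admits unbounded channels, and classifies the problem for every fixed network with positive delays and capacities. Deciding whether a controllable, nonblocking and time-lock free supervisor exists is EXPTIME-complete if the observation channel is bounded, NEXPTIME-complete if only the control channel is bounded, and undecidable if neither is. In both decidable cases, a maximally permissive supervisor is synthesized whenever any solution exists. It is finite-state in the first case. In the second it uses counters, which cannot be avoided in general. It is also undecidable whether some finite capacities suffice for a given plant.

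**Index Terms:** Discrete-event systems, networked control, time delays, channel capacity, maximal permissiveness, decidability.

## I. Introduction

Control over a network separates a decision from its effect. Commands reach the plant late, and reports reach the supervisor late and possibly out of order. In a timed discrete-event system (TDES), such delays are measured by a clock event *tick* [2]. If the plant can loop between two ticks, a bounded delay does not bound the number of messages in transit.

Early work gives conditions under which a specification tolerates delays [3], [4]. Later work builds a finite model of the plant together with its channels. Alves et al. use minimal activation times of transitions [5], and Zhu et al. use bounded buffers [6]. Lin et al. [7] obtain a supremal nonblocking supervisor by reduction to control under partial observation. Their channels are nominally infinite. However, they count delays in plant events and restrict the supervisor, so that boundedly many messages are in transit. Undecidability is known for decentralized control with unbounded delays [8].

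The closest work is that of Rashidinejad, Reniers and Fabian [1], whose framework is used here. Their main result states that their algorithm returns a controllable, nonblocking, time-lock free and maximally permissive supervisor. Both capacities are finite, and two assumptions are made:

- No controllable event is possible before one control delay has elapsed.
- The control channel can hold the commands for all controllable events that the plant may execute within one delay period.

Even under these assumptions, the algorithm can miss every solution (Example 1). Table I compares the settings.

| Work | Delays measured in | Messages in transit |
|---|---|---|
| [5] | time | bounded through activation times |
| [7] | plant events | bounded through the delay model and a restriction on supervisors |
| [1] | ticks | bounded by given capacities |
| This paper | ticks | bounded or unbounded, in each channel |

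*Table I. Settings of related synthesis methods.*

For positive delays and capacities, this paper improves [1] in the following respects.

1) *Scope.* If at least one channel is bounded, the algorithm given here handles every finite plant. It returns a maximally permissive solution or correctly reports that there is no solution (Theorem 1).

2) *Complexity.* For each fixed network, existence of a solution is EXPTIME-complete if the observation channel is bounded. It is NEXPTIME-complete if only the control channel is bounded (Theorems 2 and 3).

3) *Limit.* With two unbounded channels, existence is undecidable, although there is one supervisor and the delays are constant. It is also undecidable whether adequate finite capacities exist (Theorem 4).

For two bounded channels, the upper bound is a standard subset construction. It rests on the observation, made in [7], that a supervisor sees its own commands. The new parts are the unbounded cases and the lower bounds. Several tools come from elsewhere. Storing an old state together with pending actions is standard in delayed control [9]. The thin vectors of Appendix A come from the theory of vector addition systems [10]–[12]. Exposing a mismatch by counting to a guessed position is a classical device for counter machines [13].

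Section II states the problem. Section III presents the synthesis and the theorems, Section IV adds requirements, and Section V concludes. Technical lemmas and proofs are in the appendices.

## II. Basic NSC Problem

### A. Timed Discrete-Event Systems

The plant is a finite deterministic automaton $G=(A,\Sigma_G,\delta,a_0,A_m)$ with partial transition function $\delta$ and $\Sigma_G=\Sigma_a\cup\{tick\}$. The active events $\Sigma_a$ are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. The events in $\Sigma_{for}\subseteq\Sigma_a$ are forcible.

An automaton is *nonblocking* if a marked state can be reached from every reachable state. It is *time-lock free* (TLF) if a word containing *tick* can be executed from every reachable state.

The ticks divide a word into *slots*, numbered from 0. The *count vector* of a word records how often each letter occurs. Vectors are ordered entrywise.

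### B. NSC Framework

In networked supervisory control (NSC), each $\sigma\in\Sigma_c$ has a command $\sigma_e\in\Sigma_e$, and each $\sigma\in\Sigma_a$ has an observed event $\sigma_o\in\Sigma_o$. Put $\Sigma_{NS}=\Sigma_e\cup\Sigma_o\cup\{tick\}$ and $\Sigma=\Sigma_G\cup\Sigma_{NS}$. The projection $P:\Sigma^*\to\Sigma_{NS}^*$ erases active events. Words over $\Sigma_{NS}$ are called *histories*.

A *network* consists of a control delay $N_c$, an observation delay $N_o$, a control capacity $L_{\max}$ and an observation capacity $M_{\max}$. Unless stated otherwise, the delays are positive integers and the capacities are positive integers or $\infty$.

**Definition 1 (Networked Plant).** The automaton $NP$ over $\Sigma$ has states $(a,l,m)$, where $a\in A$,

$$l=(u_0,\dots,u_{N_c}),\quad u_j\in\Sigma_c^*,\qquad m=(v_0,\dots,v_{N_o}),\quad v_j\in\mathbb N^{\Sigma_a}.$$

The index $j$ is the remaining delay, and the messages in $u_0$ and $v_0$ are *ripe*. A channel holds at most as many messages as its capacity, and is *full* when it holds that many. Initially $a=a_0$ and both channels are empty. A state is marked if $a\in A_m$. The transitions are as follows.

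1) A command $\sigma_e$ is always enabled. It appends $\sigma$ to $u_{N_c}$, unless the control channel is full, in which case it is *dropped*.

2) An event $\sigma\in\Sigma_a$ requires that $\delta(a,\sigma)$ is defined, and moves the plant there. If $\sigma\in\Sigma_c$, it must also be the first letter of $u_0$, which is then removed. The entry $v_{N_o}(\sigma)$ is incremented, unless the observation channel is full.

3) The event $\sigma_o$ requires $v_0(\sigma)>0$ and decrements this entry.

4) The event *tick* requires that $\delta(a,tick)$ is defined and $v_0=0$. It moves the plant and changes the channels to $(u_1,\dots,u_{N_c},\varepsilon)$ and $(v_1,\dots,v_{N_o},0)$. ∎

A *networked supervisor* $NS$ is a deterministic automaton over $\Sigma_{NS}$, possibly infinite. The closed loop is the synchronous product $NS\|NP$. This is the timed asynchronous composition of [1], with messages grouped by remaining delay. The automaton called networked plant in [1] differs from $NP$: it also restricts commands by a look-ahead in $G$.

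**Definition 2 (Proper Supervisor [1]).** $NS$ is *controllable* if every reachable state of $NS\|NP$ at which the plant enables *tick* enables an event of $\{tick\}\cup\Sigma_{for}\cup\Sigma_e\cup\Sigma_o$. It is *proper* if it is controllable and $NS\|NP$ is nonblocking and TLF. ∎

Uncontrollable active events need no clause, since the product never disables them.

### C. Motivating Examples

In both examples $N_c=N_o=1$, and $\alpha,\beta$ are the uncontrollable events. The only marked state is a final state with a *tick* loop.

**Example 1 (Look-Ahead).** Let $L_{\max}=M_{\max}=2$. The plant consists of the two paths $\alpha\;tick\;c$ and $\beta\;tick\;tick\;c$ to the final state. Both assumptions of [1] hold. The supervisor that accepts all observations and sends $c_e$ once in each of slots 0 and 1 is proper.

Every proper supervisor must send $c_e$ in slot 0, because $\alpha$ may have occurred. After $\beta$, it must send $c_e$ again in slot 1. In the networked plant of [1], the commands along a run spell the controllable events of one word of $G$, so $c_e$ occurs at most once. Hence the algorithm of [1] cannot return a proper supervisor here.

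**Example 2 (Counters).** Let $L_{\max}=1$ and $M_{\max}=\infty$. The plant executes a word of $\alpha(\alpha+\beta\alpha)^*$ or of $\beta(\beta+\alpha\beta)^*$, followed by three ticks. It then enables only $c_1$ in the first case and only $c_2$ in the second, leading to the final state. The two cases produce exactly the count vectors with a majority of $\alpha$ and of $\beta$, respectively. A supervisor that compares the counts in slot 1 and answers in slot 2 is proper.

Suppose that a proper supervisor has $k$ states. If the plant executes $\alpha^k$, time-lock freeness gives a history $h$ ending with the $k$th $\alpha_o$. This history is also possible after $k$ events $\alpha$ and $k+1$ events $\beta$. So it has a continuation through the third tick that reads $k+1$ events $\beta_o$ and commands $c_2$ first in slot 2.

In slot 1 of $h$, the supervisor traverses a cycle containing $\alpha_o$. Repeating this cycle twice more gives a history with a majority of $\alpha$. After it, the first ripe command is $c_2$ or is absent, which is a time-lock. Thus no finite-state supervisor is proper.

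### D. Problem Formulation

The *existence problem* asks whether a given plant has a proper supervisor. The *synthesis problem* asks for a proper $NS$ such that

$$L(NS'\|NP)\subseteq L(NS\|NP)\quad\text{for every proper }NS'.$$

Such an $NS$ is *maximally permissive*. Projecting onto $\Sigma_G$ gives maximal permissiveness in the sense of [1].

In complexity statements, the network is fixed and the input is $G$, including its alphabet. "Exponential" means $2^{\mathrm{poly}(|G|)}$.

## III. Networked Supervisory Control Synthesis

Properness is first expressed by obligations attached to histories. An automaton then tracks these obligations, and synthesis removes the states at which they cannot be met.

### A. Tracking the Networked Plant

For a history $h$, the *estimate* $B(h)$ is the set of states of $NP$ reached by words $w$ with $P(w)=h$. Its subset $B_0(h)$ is obtained by requiring that $w$ is empty or ends with *tick*.

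Let $L(x)$ be the set of words executable from a state $x$ of $NP$. Put $\Sigma_p=\{tick\}$ if $L_{\max}<\infty$, and $\Sigma_p=\{tick\}\cup\Sigma_c$ otherwise.

**Definition 3 (Obligations).** For a state $x$ of $NP$, let

$$\begin{aligned}
O_m(x)&=P(\{w\in L(x)\mid w\text{ leads to a marked state}\}),\\
O_t(x)&=P\big(L(x)\cap(\Sigma\setminus\Sigma_p)^*\Sigma_p\big),\\
O_c(x)&=P\big(L(x)\cap\Sigma_o^*(\Sigma_e\cup\Sigma_{for}\cup\{tick\})\big),
\end{aligned}$$

except that $O_c(x)=\{\varepsilon\}$ if the plant does not enable *tick* at $x$. The obligations of a history $h$ are

$$\mathcal O(h)=\{O_t(x),O_c(x)\mid x\in B(h)\}\cup\{O_m(x)\mid x\in B_0(h)\}.\qquad∎$$

**Definition 4 (Tracker).** A tracker is a deterministic automaton $(Y,\Sigma_{NS},\eta,y_0)$ with total $\eta$, together with families of languages $\mathcal O(y)$, such that $\mathcal O(\eta(y_0,h))=\mathcal O(h)$ for all histories $h$. ∎

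The construction depends on which channels are bounded.

*Case 1: both channels are bounded.* Then $NP$ is finite. Use the subset construction whose state after $h$ is $(B(h),B_0(h))$.

*Case 2: only the observation channel is bounded.* Let $H$ be $NP$ without the control channel, the commands and the condition on $u_0$. Its states $(a,m)$ form a finite set $Q$. Since $N_o\ge1$, a tick-free path of $H$ has at most $M_{\max}$ observed events.

The *summary* $S(u)$ of $u\in\Sigma_c^*$ is the set of tuples $(e,o,q,c)$ with the following property. Some tick-free path of $H$ from $e$ to $q$ has observed events $o$, and its controllable events spell a prefix of $u$ whose next letter is $c$. Here $c=\varepsilon$ if the prefix is all of $u$.

A tracker state is $(E,S_0,\dots,S_{N_c},o)$, with $E\subseteq Q$, summaries $S_j$, and a word $o\in\Sigma_o^*$ of length at most $M_{\max}+1$. Initially $E$ contains only the initial state of $H$, all summaries are $S(\varepsilon)$, and $o=\varepsilon$.

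- A command $\sigma_e$ changes $S_{N_c}=S(u)$ to $S(u\sigma)$.
- An observed event is appended to $o$ if the length bound permits.
- A tick replaces $E$ by the tick-successors of all $q$ such that $(e,o,q,c)\in S_0$ for some $e\in E$ and some $c$. It then discards $S_0$, appends $S(\varepsilon)$ and resets $o$.

*Case 3: only the control channel is bounded.* Put $n=N_o$. Let $H$ be $NP$ without the observation channel, the observed events and the condition on $v_0$. Prefix its initial state with a chain of $n$ ticks through new unmarked states, starting at $q_*$. The resulting state set $Q$ is finite. States of $NP$ are written $(q,v_0,\dots,v_n)$.

A *pattern* is a language

$$\rho=X_0\sigma_1X_1\cdots\sigma_jX_j,\qquad 0\le j\le L_{\max},\quad\sigma_i\in\Sigma_e,\quad X_i\in\{\{\varepsilon\},\Sigma_e^*\}.$$

The summary $S(u)$ of $u\in\Sigma_e^*$ is now the set of patterns containing $u$.

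Since $N_c\ge1$, a tick-free path of $H$ without dropped commands has at most $L_{\max}$ commands. Its pattern has these commands as $\sigma_1,\dots,\sigma_j$. They cut the path into pieces $0,\dots,j$, and $X_i=\Sigma_e^*$ exactly if piece $i$ visits a state with a full channel.

Let $V(e,\rho,q)\subseteq\mathbb N^{\Sigma_a}$ be the set of count vectors of the active events on such paths from $e$ to $q$ with pattern $\rho$. Define

$$\begin{aligned}
\tau(v)&=\{(e,\rho,q)\mid v\in V(e,\rho,q)\},\\
\mathrm{Mid}(E,S,v)&=\{q\mid(e,\rho,q)\in\tau(v)\text{ for some }e\in E,\ \rho\in S\}.
\end{aligned}$$

Let $\mathrm{Next}(E,S,v)$ be the set of tick-successors of $\mathrm{Mid}(E,S,v)$.

A tracker state is $(g,p)$, with a finite part $g=(E,S_0,\dots,S_n)$ and counters $p\in\mathbb N^{\Sigma_a}$. Initially $E=\{q_*\}$, all summaries are $S(\varepsilon)$, and $p=0$.

- A command $\sigma_e$ changes $S_n=S(u)$ to $S(u\sigma_e)$.
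- The event $\sigma_o$ increments $p(\sigma)$.
- A tick changes $g$ to $(\mathrm{Next}(E,S_0,p),S_1,\dots,S_n,S(\varepsilon))$ and resets $p$.

For vectors $v_0,\dots,v_{n-1}$, put $E_1=\mathrm{Next}(E,S_0,p+v_0)$ and $E_{j+1}=\mathrm{Next}(E_j,S_j,v_j)$ for $1\le j<n$. Define

$$B(g,p)=\{(q,v_0,\dots,v_n)\mid q\in\mathrm{Mid}(E_n,S_n,v_n)\}.\tag{1}$$

If $p=0$ and $S_n=S(\varepsilon)$, let $B_0(g,p)$ consist of the states $(q,v_0,\dots,v_{n-1},0)$ with $q\in E_n$. Otherwise let it be empty. These sets determine $\mathcal O(g,p)$ as in Definition 3.

**Property 1 (Trackers).** Each of the three constructions is well defined and yields a tracker.

*Proof.* See Appendix B-A. ∎

### B. Synthesis

Let $W\subseteq Y$. A language is *met from $y$ in $W$* if one of its words leads the tracker from $y$ through states of $W$ only. Put

$$\Phi(W)=\{y\in W\mid\text{every }O\in\mathcal O(y)\text{ is met from }y\text{ in }W\}.$$

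**Algorithm 1**

1. Set $W\leftarrow Y$.
2. While $\Phi(W)\ne W$, set $W\leftarrow\Phi(W)$.
3. If $y_0\notin W$, report that no proper supervisor exists.
4. Otherwise return the tracker restricted to $W$, with all states marked.

In Case 3 the sets $W$ are infinite. The main technical point is that each of them is determined by counter thresholds of exponential size, with one bound valid for all iterations.

**Property 2 (Termination).** If at least one channel is bounded, Algorithm 1 is effective and terminates. For a fixed network, it takes exponential time in Cases 1 and 2, and exponential space in Case 3.

*Proof.* See Appendix B-B. ∎

**Theorem 1 (Maximally Permissive Supervisor).** Let $G$ be any finite plant, let the delays be positive, and let at least one channel be bounded. Algorithm 1 returns a supervisor if and only if a proper supervisor exists. The returned supervisor is proper and maximally permissive. It is finite-state if $M_{\max}<\infty$. Otherwise it has a finite control and $|\Sigma_a|$ counters, which are reset at every tick.

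*Proof.* See Appendix B-C. ∎

**Theorem 2 (Bounded Observation Channel).** For all fixed $N_c,N_o\ge1$, $1\le L_{\max}\le\infty$ and $1\le M_{\max}<\infty$, the existence problem is EXPTIME-complete.

*Proof.* See Appendix B-D. ∎

**Theorem 3 (Unbounded Observation Channel).** For all fixed $N_c,N_o\ge1$, $1\le L_{\max}<\infty$ and $M_{\max}=\infty$, the existence problem is NEXPTIME-complete.

*Proof.* See Appendix B-E. ∎

**Theorem 4 (Undecidability).** For all fixed $N_c,N_o\ge1$, the following questions about a plant are undecidable:

1) Is there a proper supervisor for $L_{\max}=M_{\max}=\infty$?

2) Is there a proper supervisor for some finite $L_{\max}$ and $M_{\max}$?

This holds with two uncontrollable active events and no forcible plant events. It also holds if supervisors must be finite-state.

*Proof.* See Appendix B-F. ∎

By Theorems 1 and 4, no computable function of the plant bounds the finite capacities that have to be tried.

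### C. Possible Variants

*1) Zero delays.* Case 1 does not use positivity of the delays. With two bounded channels, Theorem 1 and Property 2 therefore hold for zero delays too.

*2) Observations that cannot be refused.* Definition 2 lets a supervisor postpone a ripe observation. All four theorems remain true if this is forbidden. In Cases 1 and 2, add the obligation $\{\sigma_o\}$ whenever an observation of $\sigma$ is ripe at some state of the estimate. In Case 3, the returned supervisor already accepts every observation, by Lemma 4. So do the supervisors built for the lower bounds.

*3) Two unbounded channels without controllable loops.* Suppose that no tick-free cycle of $G$ contains a controllable event. Then only the first $|A|$ commands of a slot can be executed. The closed-loop behavior is therefore unchanged if the control channel is declared full exactly when $|u_{N_c}|=|A|$. Case 3 applies to this channel, with patterns of at most $|A|$ commands. So maximally permissive synthesis is effective for such plants even when both channels are unbounded. The complexity bounds are not claimed for this variant.

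## IV. Requirement Automata

Let $R$ be a finite deterministic automaton over $\Sigma_R\subseteq\Sigma_G$. A supervisor is *safe* if the closed-loop language, projected onto $\Sigma_R$, is contained in $L(R)$.

As in [1], [14], complete $R$ by sending all missing transitions to a new state. Give that state a loop for every event of $\Sigma_R$, and mark exactly the other states. Call the result $R^\bot$.

**Corollary 1 (Safe Supervisor).** A supervisor is proper for $G\|R^\bot$ if and only if it is proper for $G$ and safe. Hence Theorems 1–4 also hold for safe proper supervisors, with $R$ as part of the input.

*Proof.* See Appendix B-G. ∎

## V. Conclusions and Future Work

For constant positive delays, one bounded channel suffices for complete and maximally permissive synthesis, with no assumption on the finite plant. Which channel is bounded determines the complexity. With two unbounded channels, no general algorithm exists.

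Three questions are left open: the exact complexity when the network is part of the input, zero or variable delays in the presence of an unbounded channel, and deciding whether a finite-state solution exists in Case 3.

## Appendix A. Technical Lemmas

The following published results are used. The *Parikh image* of a nondeterministic finite automaton (NFA) is the set of count vectors of its accepted words.

- **(F1)** Consider at most $\nu$ homogeneous linear equations with integer coefficients, each with absolute coefficient sum at most $\nu$. Every solution in nonnegative integers is a sum of such solutions with entries at most $(1+\nu)^\nu$ [15].
- **(F2)** An existential Presburger formula for the Parikh image of an NFA is computable in polynomial time [16].
- **(F3)** Truth of $\exists^*\forall^*$ Presburger sentences is in NEXPTIME [17].
- **(F4)** Deciding whether two NFAs have different Parikh images is NEXPTIME-hard [18, Theorem 1].
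- **(F5)** Consider a finite game with an initial position $z_0$, nonempty successor sets $\Delta(z,\gamma)$ for all positions $z$ and actions $\gamma$, observations $ob(z)$, and a set of unsafe positions. It is EXPTIME-hard to decide whether some strategy, choosing actions from past observations, always avoids the unsafe positions [19].
- **(F6)** For morphisms $f_1,f_2:\Gamma^*\to\{0,1\}^*$, it is undecidable whether $f_1(u)=f_2(u)$ for some $u\in\Gamma^+$ [20].

**Lemma 1 (Obligations).** Let $K=L(NS)$. If $NS$ is proper, then

$$hO\cap K\ne\varnothing\quad\text{for all }h\in K\text{ and }O\in\mathcal O(h).\tag{2}$$

Conversely, if (2) holds and all states of $NS$ are marked, then $NS$ is proper.

*Proof.* The reachable closed-loop states are given by the pairs $h\in K$, $x\in B(h)$. A word $w$ is executable there exactly if $w\in L(x)$ and $hP(w)\in K$.

Let $NS$ be proper. Nonblockingness gives (2) for $O_m$, and time-lock freeness gives it for $O_t$. For $O_c$, apply controllability repeatedly. An observed event leaves the plant state unchanged and decreases $v_0$, so eventually an event of $\Sigma_e\cup\Sigma_{for}\cup\{tick\}$ is obtained.

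Assume (2). The obligations $O_c$ give controllability. The obligations $O_t$ let every reachable state reach an event of $\Sigma_p$. If $L_{\max}<\infty$, this event is *tick*. Otherwise, each controllable event shortens $u_0$, which cannot grow within a slot because $N_c\ge1$. So repetition yields *tick*, and the closed loop is TLF. The state just after this tick lies in a set $B_0(h)$, and from there $O_m$ leads to a marked state. ∎

Lemmas 2–4 concern Case 3. Let $k=|\Sigma_a|$, where we may assume $k\ge1$.

There are polynomially many sets $V(e,\rho,q)$. Each is the Parikh image of an NFA of polynomial size with silent moves, one initial state and one final state. This NFA stores the state of $H$, the number of the current piece, and whether that piece has visited a full channel.

For any collection of these NFAs, consider the *flow system* with a variable $\lambda$, variables $v(\sigma)$, and one variable per transition. It has two kinds of equations.

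- At each state, outflow minus inflow equals $\lambda([\text{initial}]-[\text{final}])$, where the brackets are indicators.
- In each NFA, the variables of the $\sigma$-transitions sum to $v(\sigma)$.

Let $\nu$ be a polynomial bound on the numbers of variables and equations, and on the absolute coefficient sums, of all these systems. Put

$$C=(1+\nu)^\nu,\qquad b_0=0,\qquad b_{i+1}=C(kb_i+1).$$

A vector is *small* if its entries are at most $(\nu C+1)(b_{k+1}+1)$.

Given $v\in\mathbb N^k$, let $s\le k$ be largest such that the $i$th smallest entry of $v$ is at most $b_i$ for all $1\le i\le s$. The other $k-s$ entries exceed $b_{s+1}$. Replace them by $\infty$ to obtain $\hat v$. Vectors of the form $\hat v$ are *thin*. There are exponentially many small vectors and thin vectors.

For thin $t$,

$$v\le t\iff\hat v\le t.\tag{3}$$

Indeed, let $v\le t$, where $t$ has $j$ finite entries. For $i\le j$, the $i$th smallest entry of $v$ is at most $b_i$, so $s\ge j$. Where $t$ is finite, the entries of $v$ are at most $b_j\le b_s$ and are kept in $\hat v$. The converse follows from $v\le\hat v$.

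The *type* of $v$ is $(\tau(v),\hat v)$, and $\Theta$ is the set of types of all vectors. A vector $v'$ *dominates* $v$ if $\tau(v')\supseteq\tau(v)$ and $\widehat{v'}=\hat v$.

**Lemma 2 (Pumping).** Every $v$ is dominated by a small vector. Moreover, for every $p\in\mathbb N^k$ with $p\le\hat v$, it is dominated by some $v'\ge p$.

*Proof.* For each triple in $\tau(v)$, choose an accepting run of its NFA with count vector $v$. These runs give a solution of the flow system with $\lambda=1$. By Euler's theorem, any solution with $\lambda=1$ and the same support also describes accepting runs. Its vector $v'$ therefore satisfies $\tau(v')\supseteq\tau(v)$.

By (F1), write the chosen solution as a sum of solutions with entries at most $C$. Exactly one summand has $\lambda=1$. Let $J$ be the set of the $s$ coordinates where $\hat v$ is finite. At most $kb_s$ summands are nonzero on $J$. Call these, and the summand with $\lambda=1$, *fixed*. Call the others *free*.

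The fixed summands contribute at most $C(kb_s+1)=b_{s+1}$ to each coordinate. Hence the sum of the free summands is positive on every coordinate of $v$ outside $J$, and zero on $J$. Adding a large multiple of this sum to the solution proves the second claim.

For the first claim, keep the fixed summands. For each variable that is positive in some free summand, add $b_{s+1}+1$ copies of one such summand. The support is that of the original solution. The resulting vector is small, agrees with $v$ on $J$, and exceeds $b_{s+1}$ elsewhere. So it dominates $v$. ∎

Call $W\subseteq Y$ *tame* if both of the following hold.

- **(T1)** For each $g$, the set $\{p\mid(g,p)\notin W\}$ is a union of sets $\{p\mid p\le t\}$ with $t$ thin.
- **(T2)** Replacing the component $E$ of a state of $W$ by a subset gives a state of $W$.

A tame set is stored by listing these thin vectors. By (T1), it is closed under increasing $p$. By (3), membership depends only on $(g,\hat p)$.

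A word executed in $NP$ is *eager* if only observed events occur while an observation is ripe.

**Lemma 3 (Transfer).** Let $W$ be tame and contain $(g,p)$ and $(g,p')$. Let

$$x=(q,v_0,\dots,v_n),\qquad x'=(q,v'_0,\dots,v'_{n-1},v_n).$$

Suppose that $p'+v'_0$ dominates $p+v_0$, and that $v'_j$ dominates $v_j$ for $0<j<n$. If one of $O_m(x')$, $O_t(x')$, $O_c(x')$ is met from $(g,p')$ in $W$, then the corresponding obligation of $x$ is met from $(g,p)$ in $W$ by the projection of an eager word.

*Proof.* Let $w'\in L(x')$ witness the obligation of $x'$. Delete its observed events. Run the remaining events from $x$, reading all ripe observations before each of them. This gives an eager word $w\in L(x)$ with the same path in $H$. It has the form required in Definition 3.

Compare the tracker runs of $w$ and $w'$. Their summaries agree. In every slot, the total observation vector due in that slot for $w'$ dominates the one for $w$. This is the hypothesis for the first $n$ slots, and later the vectors are equal. Since Next is monotone, the component $E$ for $w$ is always contained in the one for $w'$.

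The run of $w$ starts in $W$ and stays there:

- After a tick, both counter vectors are zero, and (T2) applies.
- An observed event only increases the counters.
- After a command, the run of $w'$ is in $W$. Raising its counters to the total vector of the slot stays in $W$. The counters of $w$ equal their own total vector, which has the same thin vector. So (3), (T1) and (T2) apply. ∎

**Lemma 4 (Tame Sets).** If $W$ is tame, so is $\Phi(W)$. Given $\Theta$, the set $\Phi(W)$ is computable in exponential time. If the computation uses only a subset of $\Theta$ containing the types of all small vectors, it returns a subset of $\Phi(W)$.

*Proof. Tameness.* Call $v$ *bad for $g$* if $(g,v)\notin W$, or if some $x\in B(g,v)$ without ripe observations has $O_t(x)$ or $O_c(x)$ not met from $(g,v)$.

By (1), $(q,v_0,v_1,\dots,v_n)\in B(g,p)$ exactly if $(q,0,v_1,\dots,v_n)\in B(g,p+v_0)$. When $(g,p)\in W$, Lemma 3 applies to these two states in both directions. Hence $(g,p)$ lies in $W$ and has all its obligations $O_t,O_c$ met exactly if no $v\ge p$ is bad for $g$.

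By (1), (3) and Lemma 3, a vector dominating a bad vector is bad. Lemma 2 now gives

$$\{p\mid\text{some }v\ge p\text{ is bad for }g\}=\bigcup_{v\text{ small and bad for }g}\{p\mid p\le\hat v\}.\tag{4}$$

The obligations $O_m$ remove only states $(g,0)$, and $0$ is thin. So $\Phi(W)$ satisfies (T1). Shrinking $E$ shrinks $B$, $B_0$ and the components $E$ along every tracker run. So $\Phi(W)$ also satisfies (T2).

*Computing (4).* The type of a small $v$ is found by searching pairs consisting of an NFA state and a vector below $v$. By Lemma 2, small $v_1,\dots,v_n$ suffice to list all $q$ for which some $(q,0,v_1,\dots,v_n)$ lies in $B(g,v)$.

The obligations $O_t,O_c$ of such a state depend only on $q$. Their witnesses contain no observed event and end no later than the first tick. A search over pairs consisting of a state of $H$ and the last summary decides whether they are met.

*Computing the obligations $O_m$.* By Lemmas 2 and 3, it suffices to test the states of $B_0(g,0)$ with small $v_0,\dots,v_{n-1}$, and to consider eager witnesses. Mid, Next and membership in $W$ depend on a vector only through its type, so types may be used as their arguments.

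Build a graph with nodes $(g,q,\theta_0,\dots,\theta_{n-1})$, where $g=(E,S_0,\dots,S_{n-1},S(\varepsilon))$, $(g,0)\in W$, $q\in Q$ and $\theta_j\in\Theta$. Call a summary $S$ *admissible* at this node if $S=S(u)$ for some $u$ such that

$$\big((E,S_0,\dots,S_{n-1},S(u')),\theta_0\big)\in W\quad\text{for every prefix }u'\text{ of }u.$$

This is a reachability question on summaries. For every admissible $S$, every $\theta\in\Theta$ and every $q'\in\mathrm{Next}(\{q\},S,\theta)$, draw an edge to

$$\big((\mathrm{Next}(E,S_0,\theta_0),S_1,\dots,S_{n-1},S,S(\varepsilon)),\ q',\ \theta_1,\dots,\theta_{n-1},\theta\big),$$

provided this is a node. A node is final if $\mathrm{Mid}(\{q\},S,\theta)$ contains a marked state for some admissible $S$ and some $\theta\in\Theta$.

An edge describes one complete eager slot within $W$. A final node describes an unfinished slot that ends in a marked state. Thus $O_m(x)$ is met exactly if a final node is reachable from the node given by $g$, $q$ and the types of $v_0,\dots,v_{n-1}$.

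The graph has exponential size. Omitting types only removes paths and final nodes, which proves the last claim. ∎

For the lower bounds, put $D=N_c+N_o+1$. The plant *waits* when it follows a chain of $D$ ticks with no other transitions. *Twins* are reachable closed-loop states that differ only in the plant state.

**Lemma 5 (Twins).** Let $NS$ be proper, and consider twins at which the plant starts to wait. One word, ending with the $D$th tick, leads all of them to twins with an empty observation channel. If none of the resulting plant states enables *tick* or an uncontrollable event, then there is a first ripe command, and all of them enable its event.

*Proof.* Time-lock freeness gives such a word for one twin. It contains no active event, so it has the same effect on the supervisor and the channels from every twin. It empties the observation channel because $D>N_o$.

For the last claim, each twin needs a controllable event before its next tick. No command becomes ripe during a slot. So this event must be the first letter of the common word $u_0$. ∎

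## Appendix B. Proofs of Properties and Theorems

### A. Proof of Property 1

Case 1 is immediate.

In Case 2, $S(u\sigma)$ is obtained from $S(u)$ as follows. Keep the tuples with $c\ne\varepsilon$. Replace each $(e,o,q,\varepsilon)$ by $(e,o,q,\sigma)$ and by all $(e,oo',q',\varepsilon)$ such that $(\delta_H(q,\sigma),o',q',\varepsilon)\in S(\varepsilon)$. So the update is well defined. Empty paths record the first letter of $u$, so $S(u)=S(\varepsilon)$ only for $u=\varepsilon$.

Let $u_j$ be the word commanded $N_c-j$ slots before the current slot of $h$, taken to be empty before slot 0. Commands are never dropped and are not ripe in their own slot. They therefore commute with the other events of that slot.

By induction on slots, $S_j=S(u_j)$, and $E$ is the set of possible states of $H$ at the start of the current slot. Moreover, $B(h)$ consists of the states $(q,u'',u_1,\dots,u_{N_c})$ such that $u_0=u'u''$ and some tick-free path from $E$ to $q$ has controllable events $u'$ and observed events $o$.

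The languages $O_t$ and $O_c$ of such a state depend only on $q$ and the first letter of $u''$, because $\Sigma_p$ contains $\Sigma_c$. These pairs can be read from $E$, $o$ and $S_0$.

The set $B_0(h)$ is empty unless $o=\varepsilon$ and $S_{N_c}=S(\varepsilon)$. In that case it consists of the states $x=(e,u_0,\dots,u_{N_c})$ with $e\in E$. Start the tracker in $(\{e\},S_0,\dots,S_{N_c},\varepsilon)$, and accept whenever the estimate contains a marked state. By the same induction, the accepted language is $O_m(x)$. Hence the tracker state determines $\mathcal O(h)$.

In Case 3, $u\sigma_e$ belongs to $\rho=X_0\sigma_1\cdots\sigma_jX_j$ exactly if one of the following holds:

- $X_j=\Sigma_e^*$ and $u\in\rho$;
- $j\ge1$, $\sigma_j=\sigma_e$ and $u\in X_0\sigma_1\cdots X_{j-1}$.

So the update is well defined. The pattern $\{\varepsilon\}$ again identifies the empty word.

Dropped commands are loops at states with a full channel, and every command is a loop there. Thus $\mathrm{Mid}(E,S(u),v)$ is exactly the set reached from $E$ by tick-free paths with commands $u$ and active count vector $v$.

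Number the slots of the added chain $-n,\dots,-1$. Observed events can be interleaved freely with the events of $H$ within a slot. Therefore a path of $H$ is compatible with $h$ exactly if it has the same commands and ticks from slot 0 on, and its count vector in slot $i-n$ equals the vector observed in slot $i$ of $h$. For the unfinished last slot of $h$, "equals" is replaced by "is at least".

The update of $E$ imposes these conditions for the finished slots, and (1) imposes the remaining ones. Hence $B(h)=B(g,p)$. Requiring the path to end with a tick gives $B_0(h)=B_0(g,p)$. ∎

### B. Proof of Property 2

In Case 1, $NP$ has polynomial size. In Case 2, $Q$ and the set of possible tuples $(e,o,q,c)$ have polynomial size. So $Y$ has exponential size in both cases. Each obligation is accepted by an automaton of at most exponential size, obtained from $NP$, from $H$, or from the tracker as in Appendix B-A. Thus $\Phi$ is computed by reachability in product automata, and there are at most $|Y|+1$ iterations.

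In Case 3, $Y$ is tame, so every iterate is tame by Lemma 4. Tame sets are unions of the exponentially many classes given by $(g,\hat p)$. This bounds the number of iterations.

It remains to compute $\Theta$. There are exponentially many candidates $(T,t)$, where $T$ is a set of triples and $t$ is thin. Let $t$ have $s$ finite entries. The candidate is a type exactly if some $v$ satisfies both of the following:

- $v\in V(e,\rho,q)$ precisely for the triples in $T$;
- $v$ agrees with the finite entries of $t$ and exceeds $b_{s+1}$ elsewhere.

By (F2), this is an $\exists^*\forall^*$ sentence of polynomial size, with the constants defined by repeated doubling. By (F3), it can be verified in nondeterministic exponential time, and hence decided in exponential space. ∎

### C. Proof of Theorem 1

Let $W^*$ be the final set. Since $\Phi$ is monotone, $W^*$ contains every $W$ with $W=\Phi(W)$.

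If $y_0\in W^*$, the returned supervisor satisfies (2), so it is proper by Lemma 1.

Conversely, let $NS'$ be proper, and put $W'=\{\eta(y_0,h)\mid h\in L(NS')\}$. Lemma 1 and prefix closure of $L(NS')$ give $W'=\Phi(W')$. Hence $y_0\in W'\subseteq W^*$, so a supervisor $NS$ is returned, and $L(NS')\subseteq L(NS)$. Taking the product with $NP$ gives maximal permissiveness. The form of $NS$ is that of the tracker. ∎

### D. Proof of Theorem 2

Membership follows from Property 2 and Theorem 1.

In this and the following reductions, no plant event is forcible, and transitions not mentioned are absent. Alternative words share their common prefixes, so the plants are deterministic.

The events of slot $t$ are observed in slot $t+N_o$, and an answer sent in the next slot is ripe in slot $t+D$. The supervisors constructed below accept all observations, send only the prescribed commands, and enable *tick* whenever no command is due. They are therefore controllable.

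Take a game as in (F5). Actions are controllable events. Positions and observations are distinct uncontrollable events. All plant states are marked.

The plant first waits and enters $z_0$. Unsafe positions have no transitions. From a safe position $z$, the plant executes an action $\gamma$ and waits. It then executes $ob(z')^{M_{\max}}z'$ for some $z'\in\Delta(z,\gamma)$, waits again, and enters $z'$. The copies of $ob(z')$ fill the observation channel, so the event $z'$ is never reported.

A supervisor that commands the actions of a winning strategy is proper.

Conversely, let $NS$ be proper. We define a strategy while maintaining twins at the start of the wait before a position. There is one twin for each position consistent with the actions and observations so far. Initially there is only the initial state.

By Lemma 5, the twins reach their positions with a common first ripe command $\gamma$, which all of them enable. So none of these positions is unsafe. Let the strategy play $\gamma$. Executing $\gamma$ and applying Lemma 5 again gives twins with an empty observation channel. For a given next observation, execute $ob(z')^{M_{\max}}z'$ for each consistent successor $z'$. The last event is not reported, so the results are again twins. The strategy is therefore winning. ∎

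### E. Proof of Theorem 3

*Membership.* Guess a tame set $W$ containing $y_0$, and a set $\Theta'$ of candidate types that includes the types of all small vectors. Verify $\Theta'\subseteq\Theta$ as in Appendix B-B. Run the computation of Lemma 4 with $\Theta'$, and accept if it returns $W$.

This takes nondeterministic exponential time. Acceptance implies $W=\Phi(W)$, and so $y_0\in W^*$. If $y_0\in W^*$, the guesses $W^*$ and $\Theta$ are accepted.

*Hardness.* Let $\mathcal A_1,\mathcal A_2$ be NFAs over $\Gamma$. We may assume that they are nonempty, have one initial state and no silent moves, and can reach acceptance from every state. Number all their transitions $0,\dots,r$. The uncontrollable events are $\Gamma\cup\{\alpha,\beta\}$, and the controllable events are $c_0,c_1,c_2$.

From its initial state, the plant executes $\alpha\beta$ to select $i=1$, or $\beta\alpha$ to select $i=2$. In the same slot it simulates an accepting run of $\mathcal A_i$. Transition number $j$, with label $\gamma$, is simulated by $\alpha^j\beta\alpha^{r-j}\gamma$. The plant then executes $D$ ticks. Afterwards, $c_0$ returns to the initial state, and $c_i$ leads to the only marked state, which has a *tick* loop.

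Two simulations have equal count vectors exactly if the simulated words do.

Suppose that $v$ lies in the Parikh image of $\mathcal A_i$ only. Let the supervisor answer $c_i$ when the observed counts on $\Gamma$ equal $v$, and $c_0$ otherwise. Its answer is always executable. Every simulation can be completed, and the next one can produce $v$. So this supervisor is proper.

Suppose instead that the images are equal and that $NS$ is proper. Take a closed-loop word that ends with $c_i$ entering the marked state. In its last simulating slot, delete the uncontrollable events. Just before the tick closing that slot, insert a selection and simulation of $\mathcal A_{3-i}$ with the same count vector.

Since $M_{\max}=\infty$ and $N_o\ge1$, the other events of the slot remain executable. The supervisor and the channels are unchanged after the tick. At the end of the $D$ ticks, the first ripe command is $c_i$, while the plant enables only $c_0$ and $c_{3-i}$. This is a time-lock, a contradiction. Hardness follows from (F4). ∎

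### F. Proof of Theorem 4

Take $f_1,f_2$ as in (F6), and extend them by $f_i(\#)=2$. The controllable events are $\Gamma\cup\{\#,c_0,c_1,c_2,c_3\}$, and the uncontrollable events are $\alpha,\beta$. After $N_c$ ticks, the plant does the following within one slot.

1) It executes $\alpha\beta$ to select $i=1$, or $\beta\alpha$ to select $i=2$.

2) It executes a word $u\#$ with $u\in\Gamma^+$. After each of these events $\gamma$, and until a letter has been picked, it goes through the letters of $f_i(\gamma)$. The event $\alpha$ skips a letter, and $\beta$ picks it. The letter 2 cannot be skipped. The picked letter is stored as $\ell$.

3) It executes $\alpha$ to keep $\ell$, or $\beta$ to set $\ell=3$.

The plant then waits and enables only $c_\ell$. This leads to the only marked state, which has a *tick* loop. The plant is finite.

Suppose that $f_1(u)=f_2(u)$ with $u\in\Gamma^+$. Let the supervisor command $u\#$ in slot 0. If it observes three events $\beta$, it answers $c_3$. Otherwise it observes $j+1$ events $\alpha$, where $j$ is the picked position, and answers with the $j$th letter of $f_1(u\#)$. This supervisor is finite-state. It is proper whenever both capacities are sufficiently large or infinite.

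Conversely, let $NS$ be proper for any capacities. Consider a reachable state just after tick number $N_c$. Its observation channel is empty. By time-lock freeness, its ripe commands begin with some $u\#$, where $u\in\Gamma^+$.

Suppose that $f_1(u)\ne f_2(u)$. Since the letter 2 occurs only at the end, $f_1(u\#)$ and $f_2(u\#)$ have different letters at some common position $j$. Let $w_i$ be the plant word that selects $i$, executes $u\#$, picks position $j$ and keeps the letter. Both words are executable without any supervisor event, and they have the same count vector.

- If $|w_1|\le M_{\max}$, then $w_1$ and $w_2$ lead to twins.
- If $|w_1|>M_{\max}$, the last event of $w_1$ is not reported. Then $w_1$ and its variant ending in $\beta$ lead to twins.

In either case the twins store different values of $\ell$, contradicting Lemma 5. Hence $f_1(u)=f_2(u)$.

Both questions, with or without the finite-state restriction, are therefore equivalent for this plant to the instance of (F6). ∎

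### G. Proof of Corollary 1

The automaton $R^\bot$ is complete, so the two closed loops have the same language, and *tick* is enabled in the two plants after the same words. Controllability and time-lock freeness therefore coincide.

The new state is absorbing and is the only unmarked state of $R^\bot$. So the closed loop for $G\|R^\bot$ is nonblocking exactly if that state is unreachable and the closed loop for $G$ is nonblocking. Unreachability of that state is safety. The lower bounds carry over by taking an $R$ that allows every word. ∎
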